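# Shattered subsequences under an unknown distribution: one half of the entropy

Claude

*Autonomous unpublished manuscript*

## Preliminary

Let $(X,R)$ be a measurable space and $S$ a nonempty system of measurable sets. For a sequence $X_l=(x_1,\dots,x_l)$, let $\Delta^S(X_l)$ be the number of different traces left on it by sets of $S$. We assume throughout that $\Delta^S$ is measurable on $X^l$ for every $l$.

The sequence is *shattered* if $\Delta^S(X_l)=2^l$. Subsequences of a shattered sequence are shattered. Let $V(X_l)$ be the greatest length of a shattered subsequence of $X_l$.

For an independent sample with distribution $P$, the entropy per element has a limit [2]:
$$c=c(S,P)=\lim_{l\to\infty}\frac1l\,E\log_2\Delta^S(X_l).$$
Chervonenkis [1] proved the following.

*If $c>0$, there is a measurable set $T$ with $P(T)=c$ such that, for every $l$, the points of $X_l$ lying in $T$ are shattered with probability 1.*

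A set of positive measure with this property appears earlier in Talagrand [3]. Since $\#\{i\le l:x_i\in T\}\le V(X_l)\le\log_2\Delta^S(X_l)$, we have, also when $c=0$,
$$V(X_l)/l\to c\ \text{ in mean},\qquad v(l):=EV(X_l)/l\to c. \tag{1}$$

Thus an observer who knows $P$ can read the sample once, keep the points of $T$, and obtain an asymptotically longest shattered subsequence. The restriction process that finds $T$ in [1] also reads one point at a time, but each of its steps uses entropies computed from $P$.

We ask whether the sample can replace this knowledge of $P$. In general it cannot. If the length of the sample is announced, the best guarantee valid for all $S$ and $P$ is exactly $c/2$ per element. If it is not announced, no positive density can be guaranteed. We also determine on how many new points an estimate of $T$ can be trusted.

Irrevocable selection under a constraint closed under subsets is studied in secretary and prophet problems. There the instance may change with the number $n$ of items. For 0–1 values a factor $\Omega(\log n/\log\log n)$ may be lost [4], and Rubinstein [5] gave rules that lose $O(\log n)$; see [6] for recent bounds. In our setting $S$ and $P$ stay fixed as the sample grows, and the constant can be found exactly.

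Our rule borrows the window of half the sample from [5]. From Correa, Dütting, Fischer and Schewior [7], who select one point under an unknown distribution, it borrows the idea of keeping the stored points distributed as a fresh sample. We achieve this by a Metropolis step [8]. The example uses Shamir's secret sharing [9]. A square-root scale like that of Theorem 3 occurs in the finite de Finetti theorem [10] and in the container lemma of [11].

## Main Assertions

A *rule* reads $x_1,\dots,x_l$ in order and irrevocably takes or passes each point. Its decision on $x_i$ is a measurable function of $x_1,\dots,x_i$ and of independent coins. It may depend on $S$ and $l$, but not on $P$. The *yield* $W_l$ is the number of points taken if these are shattered, and $0$ otherwise.

**Theorem 1.** *There is a system $S^*$ with the following property. For every $0<c<1$ there are nonatomic distributions $P_\theta$, indexed by a random parameter $\theta$, with $c(S^*,P_\theta)=c$, such that:*

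*(a) For every rule and almost every $\theta$, with probability 1,*
$$\limsup_{l\to\infty}W_l/l\le c/2 .$$

*(b) Let a rule that does not depend on $l$ read an infinite sample. For almost every $\theta$, with probability 1, either the indices taken have density zero or some finite set of the points taken is not shattered.*

**Theorem 2.** *For every system $S$ there is a rule that takes no point from the first half of the sample, always takes a shattered subsequence, and satisfies*
$$W_l/l\to c(S,P)/2\quad\text{in mean, for every }P.$$

**Corollary.** *Let the rule first be shown $\lfloor\beta l\rfloor$ extra sample points which it may not take, where $\beta\ge0$. Then the bound of Theorem 1(a) and the limit of Theorem 2 both become*
$$c\cdot\min\{1,(1+\beta)/2\}.$$

So the full density $c$ can be guaranteed exactly when $\beta\ge1$.

One may instead ask for a set, as in [1]. An *estimate* is a sequence of sets $T_n$, where the indicator of $T_n$ is a measurable function of its argument, of $x_1,\dots,x_n$, and of coins. It does not depend on $P$. Call it *reliable for $k(n)$ at $P$* if two conditions hold:

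- $P(T_n)\to c(S,P)$ in probability;
- with probability tending to 1, those of $k(n)$ new sample points that lie in $T_n$ are shattered.

**Theorem 3.** *(a) Every system $S$ has an estimate that is reliable at every $P$ for every $k(n)=O(\sqrt n)$.*

*(b) Let $S$ consist of the finite subsets of $[0,1]$, let $0<c<1$, and let $k(n)/\sqrt n$ be unbounded. Then every estimate fails to be reliable for $k(n)$ at some $P$ with $c(S,P)=c$.*

No rate uniform in $P$ and no computational efficiency are claimed.

## Some additional definitions

**The system $S^*$.** Let $F_m$ be the field with $2^{m^2}$ elements, and let $X=\prod_{m\ge1}F_m^2$ with its Borel sets. A point is a sequence of pairs $(a_m,u_m)$, one at each *level* $m$.

Let $\theta=(\theta_1,\theta_2,\dots)$, where $\theta_m$ is a polynomial over $F_m$ of degree less than $m$. Put
$$G_\theta=\{x:\ u_m=\theta_m(a_m)\text{ for all }m\}.$$
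The system $S^*$ consists of all finite sets contained in some $G_\theta$.

A sequence is shattered if and only if its points are distinct and, for every $m$, their pairs at level $m$ lie on the graph of one polynomial of degree less than $m$. The last condition is closed, so $\Delta^{S^*}$ is Borel.

To draw a point from $P_\theta$, first draw a *depth* $D\in\{0,1,\dots,\infty\}$ with
$$\Pr(D\ge m)=c_m:=c+\frac{1-c}{\sqrt{m+1}}.$$
Then draw independent uniform $a_m,\xi_m\in F_m$ and set
$$u_m=\theta_m(a_m)\ \text{ for }m\le D,\qquad u_m=\xi_m\ \text{ for }m>D.$$
The variables belonging to the $i$-th sample point are written $D_i,a_{im},u_{im},\xi_{im}$. When $\theta$ is random, all its coefficients are independent and uniform.

**Weights on shattered subsequences.** Now let $S$ be arbitrary. Fix $\lambda\ge2$ and put $L=\ln(1+\lambda)>1$. For $w\in X^j$, let $I$ range over the subsets of $\{1,\dots,j\}$ for which the subsequence $w_I$ is shattered. Define
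$$Z(w)=\sum_I\lambda^{|I|},\qquad \mu_w(I)=\lambda^{|I|}/Z(w).$$
Let $\mu_w^i$ be the law of $I\setminus\{i\}$ under $\mu_w$. Let $w^{-i}$ be $w$ with its $i$-th point removed and the other indices retained. Finally, put
$$\varphi_j=\frac1jE\ln Z(X_j),\qquad \delta_j=(j-1)(\varphi_{j-1}-\varphi_j)\quad(j\ge2).$$

We write Ent for Shannon entropy and KL for relative entropy, both with natural logarithms.

## Exchange process

The process keeps a window $w\in X^j$ and a set $I$ such that $w_I$ is shattered. Initially $w$ consists of $j$ sample points that have been passed, and $I$ is drawn from $\mu_w$.

At step $i=1,\dots,j$ a new point $x$ arrives. Let $w'$ be $w$ with $w_i$ replaced by $x$, and let $J=I\setminus\{i\}$.

1. With probability $\min\{1,\mu^i_{w'}(J)/\mu^i_w(J)\}$, make an *exchange*. Otherwise keep $(w,I)$ and pass $x$.
2. In an exchange, replace $w$ by $w'$. If $w'_{J\cup\{i\}}$ is shattered, then with probability $\lambda/(1+\lambda)$ set $I=J\cup\{i\}$ and take $x$. In all other cases set $I=J$ and pass $x$.

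No step uses $P$. Later steps change neither the $i$-th point of the window nor the membership of $i$ in $I$. Hence the points taken form a subsequence of the final $w_I$, and they are shattered.

We shall show below that, for suitable $\lambda$ and $j$, almost every step is an exchange and $I$ is almost as large as possible.

## The proof

We begin with the system $S^*$. Put $M_0=\lceil2\sqrt l\,\rceil$.

**Lemma 1.** *For every $\theta$, the following holds with probability at least $1-4^{1-l}$:*

$(*)$ *for each $M\ge M_0$, every shattered subsequence of $X_l$ of length greater than $M$ consists of points of depth at least $M$.*

*Moreover, $c(S^*,P_\theta)=c$.*

Fix $M$. The elements $a_{1M},\dots,a_{lM}$ are distinct except with probability $l^22^{-M^2}$. Suppose they are distinct and $(*)$ fails for this $M$. Then some point $x_i$ with $D_i<M$, together with $M$ other points, lies at level $M$ on a polynomial of degree less than $M$.

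The other $M$ points determine this polynomial, while $u_{iM}=\xi_{iM}$ is uniform and independent of them and of $a_{iM}$. So each choice of indices has probability at most $2^{-M^2}$. There are at most $l2^l$ choices, and
$$\sum_{M\ge M_0}(l^2+l2^l)\,2^{-M^2}\le4^{1-l}.$$

The points of infinite depth lie in $G_\theta$ and are almost surely distinct, so they are shattered. Together with $(*)$ this gives
$$\#\{i\le l:D_i=\infty\}\le V(X_l)\le\max\big(M_0,\ \#\{i\le l:D_i\ge M_0\}\big).$$
Since $c_{M_0}\to c$, we get $v(l)\to c$. By (1), $c(S^*,P_\theta)=c$. Lemma 1 is proved.

The next lemma says that $t$ observations cannot certify depths much beyond $ct$.

**Lemma 2.** *Fix $\varepsilon>0$ and put $M'=\lceil(c+2\varepsilon)t\rceil$. Let $\theta$ be random, and let $A\subseteq\{1,\dots,t\}$ be determined by $x_1,\dots,x_t$ and coins. For large $t$,*
$$\Pr\big(|A|\ge\varepsilon t\ \text{ and }\ D_i\ge M'\text{ for all }i\in A\big)\le e^{-\gamma\sqrt t}.$$
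*Here $\gamma>0$ and the threshold for $t$ depend only on $c$ and $\varepsilon$.*

Put $M=\lceil(c+\varepsilon)t\rceil$. Obtain $\tilde x_i$ from $x_i$ by replacing $u_{im}$ with $\xi_{im}$ at all levels $m>M$.

Let $\mathcal G$ be generated by all the $D_i$ and $a_{im}$, and by the $\theta_m$ and $\xi_{im}$ with $m\le M$. Let $B\in\mathcal G$ be the event that

- at most $M$ of $D_1,\dots,D_t$ exceed $M$, and
- for each $m>M$ the elements $a_{1m},\dots,a_{tm}$ are distinct.

For large $t$ we have $c_M\le c+\varepsilon/2$. Hoeffding's inequality and a union bound then give
$$\Pr(B^c)\le e^{-\varepsilon^2t/2}+t^2\sum_{m>M}2^{-m^2}.$$

A uniform polynomial of degree less than $m$ takes independent uniform values at any $m$ or fewer distinct arguments. On $B$, each $\theta_m$ with $m>M$ is evaluated at no more than $M$ arguments, all distinct. Hence, on $B$ and given $\mathcal G$, the variables $u_{im}$ with $i\le t$ and $m>M$ are independent and uniform.

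So on $B$ the samples $(x_i)_{i\le t}$ and $(\tilde x_i)_{i\le t}$ have the same conditional law given $\mathcal G$. At the cost of $\Pr(B^c)$, we may therefore compute $A$ from the modified sample.

The modified sample depends on the depths only through the values $\min(D_i,M)$. Given these values, the modified sample and the coins, the events $D_i\ge M'$ are independent. Each has probability at most $c_{M'}/c_M$. The probability in question is thus at most
$$\Pr(B^c)+(c_{M'}/c_M)^{\varepsilon t}\le\Pr(B^c)+\exp\{-\varepsilon t(c_M-c_{M'})\}.$$
Finally, $(c_M-c_{M'})\sqrt t$ tends to a positive constant. Lemma 2 is proved.

**Proof of Theorem 1.** Let $\theta$ be random. By the Borel–Cantelli lemma, $(*)$ holds almost surely for all large $l$.

(a) Fix $\varepsilon>0$. Put $t=\lfloor l/2\rfloor$ and let $A$ be the set of indices taken by time $t$. By Lemma 2 and the Borel–Cantelli lemma, almost surely one of two cases occurs for each large $l$.

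In the first case, $A$ contains a point of depth less than $M'$. Then $(*)$ gives $W_l\le M'$.

In the second case, $|A|<\varepsilon t$. Then $(*)$ gives
$$W_l\le\max\big(M_0,\ \varepsilon t+\#\{t<i\le l:D_i\ge M_0\}\big).$$
For fixed $M$, the strong law gives $\#\{t<i\le l:D_i\ge M\}/l\to c_M/2$. Also $M_0\to\infty$ and $c_M\downarrow c$.

The two cases together give $\limsup W_l/l\le c/2+\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence and apply Fubini's theorem.

(b) Suppose the indices taken have upper density greater than a rational $\varepsilon>0$. By Lemma 2 and the Borel–Cantelli lemma, almost surely some point taken has a finite depth $D$. There are arbitrarily large $l$ for which at least $\varepsilon l>M_0>D$ points have been taken by time $l$. By $(*)$ these points are not shattered. Fubini's theorem completes the proof.

Note that (a) remains true if the rule sees each half of the sample as a whole before choosing from it.

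We now return to an arbitrary $S$ and to the exchange process. Like Lemma 1 of [1], the next lemma computes the Shannon entropy of a random labelling of the sample.

**Lemma 3.** *Let $j\ge2$, $w\sim P^j$ and $I\sim\mu_w$. For every $i$,*
$$E\,\mathrm{KL}(\mu_w^i\,\|\,\mu_{w^{-i}})\le\delta_j,\qquad \Pr(i\in I)\ge v(j)-\delta_j-1/\lambda.$$
*In particular $\delta_j\ge0$, so $\varphi_j$ is nonincreasing and converges.*

Call $i$ *free* if $w_{I\cup\{i\}}$ is shattered. This depends only on $w$ and $J=I\setminus\{i\}$. By symmetry, $\alpha=\Pr(i\text{ is free})$ does not depend on $i$. We have
$$\ln\frac{\mu_w^i(J)}{\mu_{w^{-i}}(J)}=L\cdot\mathbf 1\{i\text{ is free}\}-\ln Z(w)+\ln Z(w^{-i}).$$
Since $j\varphi_j-(j-1)\varphi_{j-1}=\varphi_j-\delta_j$, averaging gives
$$E\,\mathrm{KL}(\mu_w^i\,\|\,\mu_{w^{-i}})=L\alpha-\varphi_j+\delta_j. \tag{2}$$

Next,
$$\ln Z(w)=\mathrm{Ent}(\mu_w)+\ln\lambda\cdot E_{\mu_w}|I|.$$
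By the chain rule, $\mathrm{Ent}(\mu_w)$ is at least the sum over $i$ of the conditional entropy of $\mathbf 1\{i\in I\}$ given $I\setminus\{i\}$.

Given $J$, a free index belongs to $I$ with probability $q=\lambda/(1+\lambda)$, and any other index does not belong to $I$. Moreover,
$$-q\ln q-(1-q)\ln(1-q)+q\ln\lambda=L.$$
Hence $\varphi_j\ge L\alpha$, and (2) gives the first inequality.

All subsequences of a longest shattered subsequence contribute to $Z$. So $Z(w)\ge(1+\lambda)^{V(w)}$ and $\varphi_j\ge Lv(j)$. The left side of (2) is nonnegative, so $\alpha\ge v(j)-\delta_j/L\ge v(j)-\delta_j$. Finally, $\Pr(i\in I)=q\alpha\ge\alpha-1/\lambda$. Lemma 3 is proved.

**Lemma 4.** *The expected number of points taken by the exchange process is at least*
$$j\big(v(j)-1/\lambda-\delta_j-\sqrt{2\delta_j}\,\big).$$

We first show that every step preserves the law $w\sim P^j$, $I\sim\mu_w$.

Before step $i$, the triple $(w,x,J)$ has density $\mu_w^i(J)$ with respect to $P^{j+1}$ times counting measure. The part on which an exchange occurs has density
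$$\min\{\mu_w^i(J),\mu_{w'}^i(J)\},$$
which is symmetric in $w_i$ and $x$. Hence the law of $(w,J)$ is preserved.

After an exchange, the membership of $i$ in $I$ is drawn from its correct conditional law given $(w',J)$. Without an exchange, the old membership still has its correct conditional law, because the decision did not use it. So the law of $(w,I)$ is preserved.

The probability of no exchange is the expected total variation distance between $\mu_w^i$ and $\mu_{w'}^i$. Both windows have law $P^j$, and $w^{-i}=(w')^{-i}$. By the triangle inequality, Pinsker's inequality and Lemma 3, this probability is at most $2\sqrt{\delta_j/2}=\sqrt{2\delta_j}$.

The new point is taken whenever an exchange occurs and $i$ belongs to $I$ after the step. Subtracting $\sqrt{2\delta_j}$ from the second bound of Lemma 3 and summing over $i$ proves Lemma 4.

**Proof of Theorem 2.** Let $m=\lfloor l/2\rfloor$. Call the first $m$ points *training points* and the last $m$ points *new points*. Let $V'$ be the greatest length of a shattered subsequence of the new points. By (1) it suffices to find a rule with $E(V'-W_l)=o(m)$, where $W_l\le V'$.

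For each integer $1\le s\le(\log_2m)/8$, put $\lambda=2^s$ and $m_s=m-\lceil m2^{-s}\rceil$. Consider the following procedure. Choose $j$ uniformly from $m_s+1,\dots,m$. Use the first $j$ training points as the window, and run the exchange process on the first $j$ new points. Let $W^{(s)}\le V'$ be its yield.

Put $g_s=\varphi_{m_s}-\varphi_m$, computed with $\lambda=2^s$. The mean of $\delta_j$ over our choice of $j$ is at most
$$\frac{mg_s}{m-m_s}\le2^sg_s.$$
Also $jv(j)\ge mv(m)-(m-j)\ge mv(m)-m2^{-s}$. So Lemma 4 and Jensen's inequality show that
$$g_s\le2\cdot8^{-s}\quad\Longrightarrow\quad E(V'-W^{(s)})\le5m2^{-s}. \tag{3}$$

It remains to choose $s$ without knowing $P$. From the training points compute the unbiased estimate
$$\hat g_s=\frac{\ln Z(X_{m_s})}{m_s}-\frac{\ln Z(X_m)}m .$$
The rule runs the procedure for the largest $s$ in the allowed range with $\hat g_s\le8^{-s}$. Call this value $\hat s$. If there is no such $s$, the rule takes nothing.

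Since $Z(w^{-i})\le Z(w)\le(1+\lambda)Z(w^{-i})$, changing one point changes $\ln Z$ by at most $L\le2s$. Also $m_s\ge m/3$. The Efron–Stein inequality gives $\operatorname{Var}\hat g_s=O(s^2/m)$. As $64^s\le m^{3/4}$, Chebyshev's inequality shows that, with probability tending to 1,
$$|\hat g_s-g_s|\le8^{-s}/2\quad\text{for all allowed }s. \tag{4}$$

Fix $s_0$. The sequence $\varphi_j$ converges, so $g_{s_0}\le8^{-s_0}/2$ for large $m$. On the event (4) we then have $\hat s\ge s_0$, and $\hat s$ satisfies the hypothesis of (3).

Each $V'-W^{(s)}$ is nonnegative. We may therefore bound the loss at $\hat s$ by the sum of the losses over all allowed $s\ge s_0$ that satisfy this hypothesis:
$$E(V'-W_l)\le o(m)+\sum_{s\ge s_0}5m2^{-s}=o(m)+10m2^{-s_0}.$$
Since $s_0$ is arbitrary, Theorem 2 is proved.

**Proof of the Corollary.** Put $N=\lfloor\beta l\rfloor+l$. Theorem 1(a), applied to all $N$ points, bounds the yield by $cN/2+o(l)$. Property $(*)$ and the strong law, applied to the last $l$ points, bound it by $cl+o(l)$.

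Conversely, put $m=\min(l,\lfloor N/2\rfloor)$ and apply the rule of Theorem 2 to the last $2m$ points. Its yield is $cm+o(l)$ in mean. The Corollary is proved.

To pass from rules to sets we need one more lemma. Let a rule make $r$ steps on independent points $x_1,\dots,x_r$ of law $P$. We use the following notation:

- $\mathcal F_t$ is everything known after step $t$, including coins; $\mathcal F_0$ may contain earlier independent data.
- $y_t$ is the indicator that $x_t$ is taken.
- $b_t(x)$ is the probability of taking $x_t$, given $\mathcal F_{t-1}$ and $x_t=x$.

Put
$$b=\frac1r\sum_tb_t,\qquad h=\frac1r\sum_t\mathrm{Ent}(y_t\mid x_t,\mathcal F_0)\le\ln2 .$$

**Lemma 5.** *Suppose the points taken are always shattered. Let $0<\eta<1$ and $1\le k\le\eta^2r/20$. Those of $k$ new sample points that lie in $U=\{b\ge\eta\}$ fail to be shattered with probability at most*
$$800\,\frac{k^2h}{\eta^2r}.$$

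Given the whole run, draw independent pairs $(x_t',y_t')$, where $x_t'\sim P$ and $y_t'=1$ with probability $b_t(x_t')$. Say that $x_t'$ is *kept* if $y_t'=1$. Let $K$ contain each of $1,\dots,r$ independently with probability $p\le1/2$, independently of everything else. We first prove that
$$\Pr(\text{the kept points }x_t',\ t\in K,\text{ are not shattered})\le2p^2rh. \tag{5}$$

Fix $K$ and write $K_t=K\cap(t,r]$. Let $\nu_t$ and $\nu_t'$ be the conditional laws, given $\mathcal F_t$, of $(x_s,y_s)_{s\in K_t}$ and $(x_s',y_s')_{s\in K_t}$. Both have densities with respect to a product of copies of $P$ and counting measure. Put
$$\kappa_t=E\,\mathrm{KL}(\nu_t\|\nu_t'),\qquad e_t=\mathrm{Ent}(y_{K_t}\mid x_{K_t},\mathcal F_t),$$
$$\rho_t=\mathrm{Ent}(y_{K_t}\mid x_{K_t},\mathcal F_{t-1})-e_t .$$
Then $\kappa_r=e_r=0$. Since $x_{K_t}$ is independent of $\mathcal F_t$, the number $\rho_t$ is the mutual information between $\mathcal F_t$ and $(x_s,y_s)_{s\in K_t}$, given $\mathcal F_{t-1}$.

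If $t\notin K$, then $\nu_{t-1}$ and $\nu'_{t-1}$ are the conditional averages of $\nu_t$ and $\nu_t'$. Convexity of KL and the definition of $\rho_t$ give
$$\kappa_{t-1}\le\kappa_t,\qquad e_{t-1}=e_t+\rho_t .$$

If $t\in K$, then $\nu_{t-1}'$ is the product of the conditional law of $(x_t,y_t)$ and the conditional average of $\nu_t'$. By the chain rule, $\kappa_{t-1}$ is a sum of two terms:

- the mutual information between $(x_t,y_t)$ and the later pairs, given $\mathcal F_{t-1}$, which is at most $\rho_t$;
- the expected KL between the conditional averages of $\nu_t$ and $\nu_t'$, which is at most $\kappa_t$.

Dropping $y_t$ and conditioning on more can only decrease $e_{t-1}$. So in this case
$$\kappa_{t-1}\le\kappa_t+\rho_t,\qquad e_{t-1}\ge e_t .$$

Now average over $K$. The number $\rho_t$ depends only on $K_t$, so it is independent of the event $t\in K$. Therefore
$$E\kappa_0\le p\sum_tE\rho_t,\qquad (1-p)\sum_tE\rho_t\le Ee_0\le prh .$$
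Thus $E\kappa_0\le2p^2rh$.

Let $Q$ be the event that the points labelled 1 are shattered. Since $\nu_0(Q)=1$, we have $1-\nu_0'(Q)\le-\ln\nu_0'(Q)\le\mathrm{KL}(\nu_0\|\nu_0')$. This proves (5).

Now put $N=\lceil4k/\eta\rceil$, so that $N\le5k/\eta\le\eta r/4$, and take $p=2N/r$. We can generate $K$ as an initial segment of a uniform permutation $t_1,\dots,t_r$, with an independent binomial length. This length is at least $N$ with probability at least $1/2$. By (5), the kept points among $x'_{t_1},\dots,x'_{t_N}$ fail to be shattered with probability at most $4p^2rh$.

Reveal these points in order, given the run. Whatever has been revealed before, the next point has law $P$. If it equals $x\in U$, then averaging over its unused index shows that it is kept with probability at least
$$(rb(x)-N)/r\ge\eta/2 .$$
With extra coins we can therefore mark each point with conditional probability exactly $\eta/2$, whatever its value, in such a way that every marked point in $U$ is kept.

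The marks are then independent of one another, of the run and of the points. Their number is binomial with mean at least $2k$, so it is at least $k$ with probability at least $1/2$. On that event the first $k$ marked points form a new sample from $P$. The probability in the lemma is thus at most
$$8p^2rh=32N^2h/r\le800k^2h/(\eta^2r).$$
Lemma 5 is proved.

**Proof of Theorem 3.** (a) Put $m=2\lfloor n/4\rfloor$. Run the rule of Theorem 2 with $m$ training points and $m$ new points, and let $W$ be its yield. The functions $b_1,\dots,b_m$ can be computed without $P$. Let $b$ be their average.

The difference $W-m\int b\,dP$ is a sum of $m$ martingale differences bounded by 1. So Theorem 2 gives
$$\int b\,dP\to c\quad\text{in mean}. \tag{6}$$

If the points of a $k$-sample lying in a set $U$ fail to be shattered with probability $f$, then $v(k)\ge P(U)-f$. Apply this and Lemma 5 with fixed $\eta$ and $k$, and then let $k\to\infty$. By (1),
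$$\limsup_n E\,P\{b\ge\eta\}\le c .$$
Pointwise, $b(1-b)\le2\eta+\mathbf 1\{b\ge\eta\}-b$. Using (6) and letting $\eta\to0$, we obtain
$$E\int b(1-b)\,dP\to0. \tag{7}$$

Let $b'$ and $b''$ be the averages of $b_t$ over the first and the last $m/2$ steps. Define
$$T_n=\{b''\ge1/2\}.$$
We have $b',b''\le2b$ and $1-b',1-b''\le2(1-b)$. It follows that
$$|b'-b''|\le b'(1-b'')+b''(1-b')\le8b(1-b), \tag{8}$$
$$|\mathbf 1_{T_n}-b''|\le2b''(1-b'')\le8b(1-b).$$
With (6) and (7), this gives $P(T_n)\to c$ in mean.

For $t>m/2$, guess $y_t$ by tossing a coin with bias $b'(x_t)$. The guess uses only $x_t$ and $\mathcal F_{m/2}$. Its error probability, averaged over $t$, is the expected integral of the middle term of (8), which tends to 0. By Fano's inequality and concavity, the average of $\mathrm{Ent}(y_t\mid x_t,\mathcal F_{m/2})$ over $t>m/2$ tends to 0.

Apply Lemma 5 to the last $m/2$ steps, with $\eta=1/2$ and with $\mathcal F_{m/2}$ in the role of $\mathcal F_0$. The failure probability is $o(k^2/n)$, which tends to 0 when $k=O(\sqrt n)$.

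(b) Here a sequence is shattered exactly when its points are distinct. Choose $n_1<n_2<\dots$ with $k(n_j)\ge4^j\sqrt{n_j}$. Draw independent uniform points $z_{ji}\in[0,1]$ for $1\le i\le n_j$.

Let $P$ put mass $(1-c)2^{-j}/n_j$ at each $z_{ji}$ and spread the remaining mass $c$ uniformly. Since $\log_2\Delta^S(X_l)$ is the number of distinct sample points, $c(S,P)=c$.

Suppose an estimate is reliable for every choice of the $z_{ji}$. Take $n=n_j$ and let $j\to\infty$. For each atom $z$, the failure probability is at least $P(\{z\})^2\Pr(z\in T_n)$. Hence the atomic part of $P(T_n)$ tends to 0 in mean, and the Lebesgue measure of $T_n$ tends to 1 in probability. By bounded convergence, this conclusion and the vanishing of the failure probability persist when the $z_{ji}$ are random.

Generate each sample point by first drawing its *name*, which is either "uniform" or the index of an atom. The first $n$ points use on average at most $2^{-j}n$ of the $n$ names $(j,i)$. So with probability tending to 1, at least half of these names are unused.

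In that case, the number of new points with unused names $(j,i)$ is binomial with mean at least $(1-c)2^{j-1}\sqrt n$. Their names are uniform on a set of size at most $n$. By the birthday estimate, two of them share a name with probability tending to 1.

Take the first such name. Given all the names, the first $n$ points and the coins, its location is uniform on $[0,1]$. It therefore lies in $T_n$ with probability tending to 1. So the failure probability tends to 1, a contradiction. Theorem 3 is proved.

## Literature

- [1] Chervonenkis, A.Ya. (1999), "Some properties of infinite VC-dimension systems", Technical Report CLRC-TR-01-04, Royal Holloway, University of London.
- [2] Vapnik, V.N. and Chervonenkis, A.Ya. (1971), "On the uniform convergence of relative frequencies of events to their probabilities", Theory Probab. Appl., Vol. 16, pp. 264–280.
- [3] Talagrand, M. (1987), "The Glivenko–Cantelli problem", Ann. Probab., Vol. 15, pp. 837–870.
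- [4] Babaioff, M., Immorlica, N. and Kleinberg, R. (2007), "Matroids, secretary problems, and online mechanisms", Proc. SODA, pp. 434–443.
- [5] Rubinstein, A. (2016), "Beyond matroids: secretary problem and prophet inequality with general constraints", arXiv:1604.00357.
- [6] Zhang, H. (2026), "Tight bounds for downward-closed prophet and secretary problems", arXiv:2611.16880.
- [7] Correa, J.R., Dütting, P., Fischer, F. and Schewior, K. (2018), "Prophet inequalities for i.i.d. random variables from an unknown distribution", arXiv:1811.06114.
- [8] Metropolis, N., Rosenbluth, A.W., Rosenbluth, M.N., Teller, A.H. and Teller, E. (1953), "Equation of state calculations by fast computing machines", J. Chem. Phys., Vol. 21, pp. 1087–1092.
- [9] Shamir, A. (1979), "How to share a secret", Comm. ACM, Vol. 22, pp. 612–613.
- [10] Diaconis, P. and Freedman, D. (1980), "Finite exchangeable sequences", Ann. Probab., Vol. 8, pp. 745–764.
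- [11] Campos, M. and Samotij, W. (2024), "Towards an optimal hypergraph container lemma", arXiv:2408.06617.
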